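# On the Exact Linear Convergence Factor of PC-Methods for Skew-Symmetric Affine Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider solvable affine variational inequalities with a skew-symmetric matrix $M$, a class containing linear programs and matrix games. We bound the asymptotic rate of projection and contraction (PC) methods in terms of one singular value $s$, attached to the smallest face containing the solution set. Neither uniqueness nor strict complementarity of the limit is assumed, and no error bound constant enters the rate. The worst-case asymptotic factor is found exactly for the implicit PC-Method, for the extragradient method with step at most $1/(2\|M\|)$, and for two standard splitting methods on linear programs. A two-step PC-Method, with its parameter chosen from $s$, has R-factor at most $\sqrt{(1-s)/(1+s)}$ from every starting point. This is optimal among methods that combine the same directions with prescribed coefficients. With over-relaxation, the implicit method converges to a strictly complementary solution from almost every starting point.

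*Key words:* Affine variational inequality, Projection and contraction method, Convergence factor, Degeneracy, Linear programming.

## 1. Introduction

Let $X\subseteq R^n$ be a nonempty polyhedron, $M\in R^{n\times n}$ and $q\in R^n$. The affine variational inequality (AVI) asks for $x^*\in X$ with

$$(x-x^*)^T(Mx^*+q)\ge0,\quad\forall x\in X.\tag{1.1}$$

Its solution set $X^*$ is the zero set of $e(x)=x-P_X[x-(Mx+q)]$, where $P_X$ is the projection onto $X$. For positive semidefinite $M$, He [2, 3] introduced the projection and contraction methods

$$x^{k+1}=x^k-\alpha_kd(x^k),\quad d(x)=G^{-1}(I+M^T)e(x),\quad \alpha_k=\gamma\frac{\|e(x^k)\|^2}{\|d(x^k)\|_G^2},\tag{1.2}$$

where $G$ is symmetric positive definite and $0<\gamma<2$. The choice $G=I$ gives the *explicit* method. The choice $G=(I+M)^T(I+M)$ gives the *implicit* method, in which $d=(I+M)^{-1}e$ and $\alpha_k=\gamma$.

Xiu [1] derived the linear convergence of PC-Methods and extragradient methods from the error bound of Luo and Tseng [4]. The Q-factor was estimated there only for positive definite $M$, in terms of $\lambda_{\min}(M+M^T)$. For linear programs and matrix games $M+M^T=0$, so that estimate gives no information.

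Later work on such problems is mainly of two kinds. If the limit is strictly complementary, the residual is affine near it and the rate follows from an eigenvalue calculation (Boley [6]; Liang, Fadili and Peyré [7]). Xiong [11] obtained explicit bounds for linear programs with unique optima. Without such assumptions, rates are expressed through error bound constants. Applegate, Hinder, Lu and Lubin [8] use a global Hoffman constant. Lu and Yang [9, 10] replace it, in the final stage of the primal-dual hybrid gradient method (PDHG) and of its accelerated version, by the constant of a homogeneous inequality system at the limit. They also point out that the limit is seldom strictly complementary in practice.

We show that for skew-symmetric $M$ even these local constants can be removed from the asymptotic rate. Let $F^*$ be the smallest face of $X$ containing $X^*$, and let $\Pi$ be the orthogonal projector onto the subspace parallel to $F^*$. Put

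$$E=(I-\Pi+\Pi M)(I+M)^{-1},\qquad s=\sigma_+(E),\tag{1.3}$$

where $\sigma_+$ denotes the smallest positive singular value. If $E=0$, put $s=1$. Our main results, for solvable (AVI) with $M^T=-M$, are the following.

(a) From every starting point, the explicit method has R-factor at most $[1-\gamma(2-\gamma)s^2/(1+\|M\|^2)]^{1/2}$. If $E\neq0$, the worst-case R-factor of the implicit method equals $[1-\gamma(2-\gamma)s^2]^{1/2}$ (Theorem 3.7).

(b) For $1<\gamma<2$ and almost every starting point, the limit of the implicit method is strictly complementary (Theorem 3.7).

(c) A two-step version of the implicit method, tuned to $s$, has R-factor at most $\sqrt{(1-s)/(1+s)}$ from every starting point. No choice of prescribed coefficients gives a better guarantee in terms of $s$ (Theorems 4.1 and 4.2).

(d) If $\Pi M\Pi\ne0$, the extragradient method with step $\eta\le1/(2\|M\|)$ has worst-case Q-factor $(1-\eta^2\sigma^2+\eta^4\sigma^4)^{1/2}$, where $\sigma=\sigma_+(\Pi M\Pi)$ (Theorem 5.1).

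The results on the implicit and two-step methods carry over to PDHG and Douglas–Rachford splitting for linear programs (Corollary 5.2). All these rates are asymptotic. We do not bound the length of the initial phase.

The proofs start from the strong descent inequality of [1]. Near the limit it holds with equality, and on nonnegative combinations of iterates it is *reversed*. We exploit this by the argument behind Pringsheim's theorem on power series with nonnegative coefficients.

The closest precedent is the work of Spingarn [12], who found a finite termination property for linear inequalities with an interior solution (see also [14]), and of Lawrence and Spingarn [13], who studied piecewise isometries, or foldings, and their averaged iterates. The unrelaxed case $C=I$, $\gamma=1$ of Lemma 3.3 belongs to that circle of ideas, as does Lemma 3.5, a form of the Goldman–Tucker theorem. We claim no priority for these two statements. Our argument also handles adaptive steps, general metrics, momentum and extragradient steps, where the iteration is no longer an averaged folding.

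Section 2 proves a general theorem on iterations confined to a convex cone. Section 3 applies it to (1.2), and Section 4 treats acceleration. Section 5 discusses other methods and gives two examples.

We write $\langle x,y\rangle=x^Ty$, ri for the relative interior, and $\mathcal N_X(x)$ for the normal cone. A solution $x^*$ is *strictly complementary* if $-(Mx^*+q)\in\operatorname{ri}\mathcal N_X(x^*)$. Put $\mathcal R(z^k)=\limsup_k\|z^k\|^{1/k}$. If $x^k\to x^\infty$, its R-factor is $\mathcal R(x^k-x^\infty)$. Its Q-factor is the upper limit of the ratios of successive errors, taken as zero after finite termination. "Worst-case" refers to the supremum over starting points for a fixed problem. Except in Example 5.4, we assume $(H_1)$ $X^*\ne\emptyset$ and $(H_2)$ $M^T=-M$.

## 2. A Class of Iterations without Real Modes

**Definition 2.1.** *A number $\lambda$ is a real mode of a cone $\Gamma\subseteq R^m\times R^m$ if $(z,\lambda z)\in\Gamma$ for some $z\ne0$.*

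Given positive step lengths $\alpha_j$ and $\lambda\ge0$, let

$$\pi_k(\lambda)=\prod_{j=0}^k\ \sum_{i=0}^\infty(\lambda\alpha_j)^i\in[1,+\infty].$$

We use the convention $0\cdot\infty=0$.

**Theorem 2.2.** *Let $\Gamma$ be a closed convex cone with no real mode in $(0,\lambda_0)$, where $0<\lambda_0\le\infty$. Suppose that $\mathcal R(z^k)<1$ and that, for all $k\geq 0$,*

$$\xi^k=(z^k,d^k)\in\Gamma,\qquad z^{k+1}=z^k-\alpha_kd^k,\qquad0<\underline\alpha\le\alpha_k\le\overline\alpha.$$

*Let $\ell$ be a linear functional that is nonnegative on $\Gamma$. Then for each $\lambda\in(0,\lambda_0)$ there is $(z,d)\in\Gamma$ with*

$$d-\lambda z=z^0,\qquad\sum_{k=0}^\infty\alpha_k\pi_k(\lambda)\ell(\xi^k)=\ell(z,d)<\infty.\tag{2.1}$$

*Proof.* Let $L=\Gamma\cap(-\Gamma)$. The functionals that are nonnegative on $\Gamma$ span $L^\perp$. Choose finitely many of them, including $\ell$, that span $L^\perp$, and let $W$ be the linear map with these components. Then $\ker W=L$, and $W\Gamma=W(\Gamma\cap L^\perp)$ is a closed convex cone of nonnegative vectors. Moreover,

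$$\xi\in\Gamma\iff W\xi\in W\Gamma.\tag{2.2}$$

For complex $\lambda$ near zero, take $\pi_k(\lambda)=\prod_{j\le k}(1-\lambda\alpha_j)^{-1}$. Since $\mathcal R(\xi^k)<1$, the series

$$\xi(\lambda)=(z(\lambda),d(\lambda))=\sum_k\alpha_k\pi_k(\lambda)\xi^k$$

converges uniformly near zero. With $\pi_{-1}=1$ we have $\pi_k-\pi_{k-1}=\lambda\alpha_k\pi_k$. Summation by parts gives

$$d(\lambda)=\sum_k\pi_k(\lambda)(z^k-z^{k+1})=z^0+\lambda z(\lambda).\tag{2.3}$$

The Taylor coefficients of $w(\lambda)=W\xi(\lambda)=\sum_jw_j\lambda^j$ belong to $W\Gamma$. Let $r>0$ be the radius of convergence of this power series. By nonnegativity we may rearrange it, so that

$$w(\lambda)=\sum_k\alpha_k\pi_k(\lambda)W\xi^k,\qquad0\le\lambda<r.\tag{2.4}$$

The series for $\xi(\lambda)$ may diverge before $\lambda$ reaches $r$, so we continue it along the real axis. For $0<\lambda<\lambda_0$ the linear map $T_\lambda(z,d)=(d-\lambda z,W(z,d))$ is injective, because $\lambda$ is not a real mode. Hence

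$$(T_\lambda^TT_\lambda)^{-1}T_\lambda^T(z^0,w(\lambda))$$

is real analytic on $J=(0,\min\{r,\lambda_0\})$. By (2.3) it equals $\xi(\lambda)$ for small $\lambda>0$, and we keep that name for it. The identity theorem gives $T_\lambda\xi(\lambda)=(z^0,w(\lambda))$ throughout $J$.

All derivatives of $w$ on $J$ lie in $W\Gamma$. By (2.2), the vectors $\xi_i=(z_i,d_i)=\xi^{(i)}(\lambda)/i!$ therefore lie in $\Gamma$. Differentiation of (2.3) yields

$$d_0-\lambda z_0=z^0,\qquad d_i-\lambda z_i=z_{i-1}\quad(i\ge1).$$

Suppose that $r<\lambda_0$. By compactness there is $c>0$ such that $\|(z,d)\|\le c\|d-\lambda z\|$ for all $(z,d)\in\Gamma$ and $\lambda\in[r/2,r]$. Thus $\|\xi_i\|\le c^{i+1}\|z^0\|$ for $\lambda\in[r/2,r)$. Choose such a $\lambda$ and a number $t$ with $r-\lambda<t<1/c$. Rearranging nonnegative terms, we find

$$\sum_jw_j(\lambda+t)^j=\sum_it^iW\xi_i<\infty.$$

This contradicts the definition of $r$. Hence $r\ge\lambda_0$, and (2.1) follows from (2.4). □

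**Corollary 2.3.** *Under the hypotheses of Theorem 2.2,*

$$\mathcal R(\ell(\xi^k))\le\max\{0,1-\lambda_0\underline\alpha\}.$$

*If $\lambda_0\underline\alpha>1$, then $\ell(\xi^k)=0$ for every $k$.*

*Proof.* If $\lambda\underline\alpha<1$, then $\pi_k(\lambda)\ge(1-\lambda\underline\alpha)^{-k-1}$. Otherwise $\pi_k(\lambda)=\infty$. Both assertions now follow from (2.1). □

## 3. The Convergence Factor of PC-Method for (AVI)

We work first with the following class of maps, named as in [13].

**Definition 3.1.** *A map $N:R^n\to R^n$ is a folding if $R^n$ is covered by finitely many $n$-dimensional polyhedra $Y_i$, on each of which $N$ agrees with an affine isometry $N_i$. A fixed point is regular if $N$ is affine in a neighborhood of it.*

Let $N$ be a folding whose fixed point set $Z$ is nonempty. Write $U_i$ for the linear part of $N_i$, and put $E_i=(I-U_i)/2$ and $f=(I-N)/2$. Subdividing segments shows that $N$ is nonexpansive. Hence $Z$ is closed and convex, and

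$$\langle v-v',f(v)-f(v')\rangle\ge\|f(v)-f(v')\|^2.\tag{3.1}$$

Since $f$ is piecewise affine, Robinson's theorem [5] gives

$$\operatorname{dist}(v,Z)\le\tau\|f(v)\|\tag{3.2}$$

on each bounded set, with $\tau$ depending on the set. We use (3.2) only to know that convergence is linear at some rate.

For $p\in Z$, let $I(p)=\{i:p\in Y_i\}$. For $i\in I(p)$, let $K_i$ be the cone generated by $Y_i-p$. Define the polyhedral cone

$$\Gamma(p)=\sum_{i\in I(p)}\{(h,E_ih):h\in K_i\}.$$

It contains $(v-p,f(v))$ for all $v$ near $p$. The next lemma gives the reversal of (3.1).

**Lemma 3.2.** *(i) For $(h,g),(h',g')\in\Gamma(p)$,*

$$\langle h-2g,h'-2g'\rangle\ge\langle h,h'\rangle.\tag{3.3}$$

*In particular, $\langle h,g\rangle\le\|g\|^2$.*

*(ii) For $i\in I(p)$, each component of the map $(h,g)\mapsto g-E_ih$ is a linear combination of linear functionals that are nonnegative on $\Gamma(p)$.*

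*Proof.* For small $h\in K_i$ and $h'\in K_j$, nonexpansiveness gives $\|U_ih-U_jh'\|\le\|h-h'\|$. As $U_i$ and $U_j$ are orthogonal, $\langle U_ih,U_jh'\rangle\ge\langle h,h'\rangle$. Bilinearity extends this to (3.3).

Taking $g'=E_ih'$ in (3.3) shows that $-\langle g-E_ih,U_ih'\rangle\ge0$ on $\Gamma(p)$ for every $h'\in K_i$. The vectors $U_ih'$ span $R^n$, which proves (ii). □

Let $C$ be symmetric positive definite, with $a=\lambda_{\min}(C)$ and $\chi=\lambda_{\max}(C)/a$. Put $\|v\|_*^2=\langle v,C^{-1}v\rangle$. For $0<\gamma<2$ consider

$$v^{k+1}=v^k-\alpha_kCf(v^k),\qquad\alpha_k=\gamma\frac{\|f(v^k)\|^2}{\langle f(v^k),Cf(v^k)\rangle},\tag{3.4}$$

with $\alpha_k=\gamma/a$ if $f(v^k)=0$. Thus $\gamma/(a\chi)\le\alpha_k\le\gamma/a$.

**Lemma 3.3.** *The sequence (3.4) converges R-linearly to some $p\in Z$. For each $i\in I(p)$, the defect $\delta^k=f(v^k)-E_i(v^k-p)$ satisfies*

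$$\mathcal R(\delta^k)\le\max\{0,1-\gamma/\chi\}.$$

*If $\gamma>\chi$, or if $C=I$ and $\gamma=1$, then $\delta^k=0$ for all large $k$.*

*Proof.* By (3.1), for every $p\in Z$,

$$\|v^{k+1}-p\|_*^2\le\|v^k-p\|_*^2-\frac{\gamma(2-\gamma)}{a\chi}\|f(v^k)\|^2.\tag{3.5}$$

Together with (3.2), this makes $\operatorname{dist}_*(v^k,Z)$ decrease geometrically. It also gives $\|v^j-v^k\|_*\le2\operatorname{dist}_*(v^k,Z)$ for $j\ge k$. So $v^k$ converges R-linearly to some $p\in Z$.

Discard finitely many terms, so that $(v^k-p,f(v^k))\in\Gamma(p)$ for all $k$. We apply Section 2 to the cone $\{(h,Cg):(h,g)\in\Gamma(p)\}$. If $Cg=\lambda h$ with $0<\lambda<a$, then Lemma 3.2(i) gives

$$a\|g\|^2\le\langle Cg,g\rangle=\lambda\langle h,g\rangle\le\lambda\|g\|^2.$$

Thus $g=h=0$, and there is no real mode in $(0,a)$. Corollary 2.3 and Lemma 3.2(ii) prove the bound on $\mathcal R(\delta^k)$ and the case $\gamma>\chi$.

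Finally, let $C=I$ and $\gamma=1$. A pair $(h,g)\in\Gamma(p)$ with $g-\lambda h=v^0-p$ satisfies $(1-\lambda)\|g\|\le\|v^0-p\|$, again by Lemma 3.2(i). The sum in (2.1) is therefore $O((1-\lambda)^{-1})$ as $\lambda\uparrow1$. Since $\pi_k(\lambda)=(1-\lambda)^{-k-1}$, its terms with $k\ge1$ vanish. Lemma 3.2(ii) completes the proof. □

**Theorem 3.4.** *Let $C=I$ and $1<\gamma<2$. For every $v^0$ outside a countable union of proper affine subspaces, the limit of (3.4) is a regular fixed point.*

*Proof.* Let $\Sigma$ be the union of the sets $\{v:N_i(v)=N_j(v)\}$ over all pairs with $N_i\ne N_j$. It is a finite union of proper affine subspaces. If the limit $p$ is not regular, two of the maps $N_i$, $i\in I(p)$, differ. By Lemma 3.3 both agree with $N$ at $v^k$ for large $k$, so $v^k\in\Sigma$.

The iteration map is piecewise affine with linear parts $(1-\gamma/2)I+(\gamma/2)U_i$. These are invertible, since $\gamma/2>1-\gamma/2>0$. For each $k$, the starting points with $v^k\in\Sigma$ therefore lie in finitely many proper affine subspaces. □

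We next single out a piece that is present at every fixed point.

**Lemma 3.5.** *The regular fixed points are exactly the points of $\operatorname{ri}Z$. Near all of them $N$ agrees with one affine isometry $N_*$. For each $p\in Z$ there is $i\in I(p)$ with $N_i=N_*$.*

*Proof.* Near a regular fixed point, $Z$ coincides with an affine subspace, so the point lies in $\operatorname{ri}Z$. By Theorem 3.4 there is a regular fixed point $p_1$. Let $N=N_*$ near it, and put $f_*=(I-N_*)/2$.

Take $p\in Z$, $h=p_1-p$ and $p_t=p+th$. The affine map $f_*$ vanishes at $p_t$ for $t\le 1$ near $1$, so it is invariant under translation along $h$. Let $t\in[0,1)$ be the least number such that $f=f_*$ near $p_{t'}$ for all $t'\in(t,1]$.

Suppose $t>0$. Then $(\pm h,0)\in\Gamma(p_t)$, and (3.3) gives $\langle h,f(v)\rangle=0$ near $p_t$. Fix a small $\varepsilon>0$. By (3.1), for $v$ sufficiently near $p_t$,

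$$f(v)=f(v+\varepsilon h)=f_*(v+\varepsilon h)=f_*(v).$$

This contradicts the minimality of $t$, so $t=0$.

Every point of $\operatorname{ri}Z$ lies on such a segment $(p,p_1]$, which proves the first two assertions. For small $t'>0$, a piece containing $p_{t'}$ also contains $p$. Its isometry agrees with $N_*$ on an open set and hence equals $N_*$. □

Let $U$ be the linear part of $N_*$. Put $E=(I-U)/2$ and $s=\sigma_+(E)$, with $s=1$ if $E=0$. Theorem 3.7 will show that this agrees with (1.3). The matrix $E$ is normal, and each of its eigenvalues $\nu$ satisfies $|\nu|^2+|1-\nu|^2=1$.

**Theorem 3.6.** *Let $\theta=[1-\gamma(2-\gamma)s^2/\chi]^{1/2}$. Every sequence (3.4) has R-factor at most $\theta$. If $\gamma>\chi$, or if $C=I$ and $\gamma=1$, then its limit $p$ satisfies*

$$f(v^k)=E(v^k-p),\qquad\|v^{k+1}-p\|_*\le\theta\|v^k-p\|_*\tag{3.6}$$

*for all large $k$. If $C=I$ and $E\ne0$, some sequence has both R-factor and Q-factor equal to $\theta$.*

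*Proof.* Put $h^k=v^k-p$. By Lemmas 3.3 and 3.5, $f(v^k)=Eh^k+\delta^k$ with $\mathcal R(\delta^k)\le\theta$. Here we used

$$(1-\gamma/\chi)^2\le1-\gamma(2-\gamma)/\chi\le\theta^2.$$

Since $h^k=C\sum_{j\ge k}\alpha_jf(v^j)$, the vector $\bar h^k=C\sum_{j\ge k}\alpha_jEh^j$ satisfies $\mathcal R(h^k-\bar h^k)\le\theta$. As $C^{-1}\bar h^k$ lies in the range of $E$, which is $(\ker E)^\perp$,

$$\|\bar h^k\|_*^2=\langle C^{-1}\bar h^k,\bar h^k\rangle\le\frac{\|\bar h^k\|_*}{\sqrt a}\cdot\frac{\|E\bar h^k\|}{s}.$$

Consequently $\|f(v^k)\|\ge s\sqrt a\,\|h^k\|_*-\varepsilon_k$, where $\varepsilon_k\geq0$ and $\mathcal R(\varepsilon_k)\le\theta$.

Fix $\theta'\in(\theta,1)$. By (3.5) there is $c$ such that $\|h^{k+1}\|_*\le\theta'\|h^k\|_*$ whenever $\|h^k\|_*\ge c\varepsilon_k$. In the other case $\|h^{k+1}\|_*\le\|h^k\|_*<c\varepsilon_k$. Thus

$$\|h^{k+1}\|_*\le\theta'\|h^k\|_*+c\varepsilon_k,$$

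and $\mathcal R(h^k)\le\theta'$. Let $\theta'\downarrow\theta$. When the defects eventually vanish, we may take $\varepsilon_k=0$ for large $k$, which gives (3.6).

For the last assertion, start at $p+h$, where $p$ is regular and $h\neq0$ is a small vector with $E^TEh=s^2h$. This eigenspace is invariant under $E$, and on it $I-\gamma E$ multiplies norms by $\theta$. □

We can now return to problem (1.1).

**Theorem 3.7.** *Assume $(H_1)$ and $(H_2)$. Let $E,s$ be given by (1.3), let $\chi$ be the condition number of $(I+M)G^{-1}(I+M^T)$, and put $\theta=[1-\gamma(2-\gamma)s^2/\chi]^{1/2}$.*

*(i) Every sequence (1.2) converges to a solution with R-factor at most $\theta$. If $\gamma>\chi$, its Q-factor in the $G$-norm is also at most $\theta$. For the explicit method, $\chi\le1+\|M\|^2$.*

*(ii) For the implicit method, $\chi=1$. If $E\ne0$, its worst-case R-factor equals $\theta$. For $1\le\gamma<2$, so does its worst-case Q-factor in the $G$-norm.*

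*(iii) Every point of $\operatorname{ri}X^*$ is strictly complementary. For $1<\gamma<2$, the implicit method converges to such a point from almost every $x^0\in R^n$.*

*Proof.* For each nonempty face $F$ of $X$, add to $F$ the normal cone at its relative interior points. The resulting $n$-dimensional polyhedra cover $R^n$, and on each of them $P_X$ is the projection onto the affine hull of $F$ [17, Section 4.1]. Hence $2P_X-I$ is a folding.

Put $v=x+Mx+q$ and $y=x-Mx-q$. The affine map $v\mapsto y$ has the orthogonal linear part $(I-M)(I+M)^{-1}$. Therefore $N(v)=2P_X[y]-y$ is a folding, and $f(v)=e(x)$. In the variable $v$, (1.2) becomes (3.4) with $C=(I+M)G^{-1}(I+M^T)$, and $\|v-v'\|_*=\|x-x'\|_G$. The explicit method has $C=I+MM^T$, and the implicit method has $C=I$.

Let $x^*\in\operatorname{ri}X^*$. Then $x^*\in\operatorname{ri}F^*$, so $y^*=x^*-Mx^*-q$ lies in the polyhedron belonging to $F^*$. By Lemma 3.5, $P_X$ is affine near $y^*$, and its linear part must be $\Pi$. The linear part of $f$ is then the matrix $E$ in (1.3).

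For small $h$, it also follows that

$$y^*+h-P_X[y^*+h]=-(Mx^*+q)+(I-\Pi)h$$

belongs to $\mathcal N_X(x^*)$. This is strict complementarity. The remaining assertions follow from Theorems 3.4 and 3.6. □

Over-relaxation is needed in (iii). If $X=R_+$, $M=0$, $q=0$ and $\gamma\le1$, every negative starting point leads to the degenerate solution $0$.

## 4. An Accelerated PC-Method with the Optimal Factor

For small $s$, the factors above are $1-O(s^2)$. We now obtain a factor of about $1-s$, still with one evaluation of $e$ per step. Let $d=(I+M)^{-1}e$, $0\le\beta<1$ and $u^0=x^0$, and put

$$u^{k+1}=u^k-d(x^k),\qquad x^{k+1}=(1-\beta)u^{k+1}+\beta\,(x^k-2d(x^k)).\tag{4.1}$$

The change of variable in Theorem 3.7 turns this into

$$w^{k+1}=w^k-f(v^k),\qquad v^{k+1}=(1-\beta)w^{k+1}+\beta N(v^k),\qquad w^0=v^0.\tag{4.2}$$

After elimination of $w^k$, (4.2) is the recurrence of Kim's accelerated proximal point method [15], with its varying coefficient replaced by a constant. Let $\rho(\beta,s)$ be the largest modulus of a root of

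$$\omega^2-(1+\beta)\sqrt{1-s^2}\,\omega+\beta=0.\tag{4.3}$$

**Theorem 4.1.** *Let $N$ be a folding with a fixed point, and let $0\le\beta<1$. From every starting point, the sequence $\{v^k\}$ in (4.2) converges to a fixed point with R-factor at most $\rho(\beta,s)$. If $E\ne0$, this factor is attained. Under $(H_1)$ and $(H_2)$, the same holds for (4.1).*

*For $\beta\ge(1-s)/(1+s)$ one has $\rho(\beta,s)=\sqrt\beta$. In particular, $\beta=(1-s)/(1+s)$ gives the factor*

$$\sqrt{\frac{1-s}{1+s}}.$$

*Proof.* We first prove linear convergence at some rate. Put $f^k=f(v^k)$, $m^k=v^k-w^k$ and $b^k=m^k-f^k$. Then

$$w^{k+1}=w^k-f^k,\qquad m^{k+1}=\beta b^k.\tag{4.4}$$

For $p\in Z$, expansion of the squares and (3.1) give

$$\|w^{k+1}-p\|^2+\|m^{k+1}\|^2\le\|w^k-p\|^2+\|m^k\|^2-(1-\beta^2)\|b^k\|^2.\tag{4.5}$$

So the iterates are bounded, and the distance $D_k$ from $(w^k,m^k)$ to $Z\times\{0\}$ is nonincreasing. Since $f^{k+1}=\beta b^k-b^{k+1}$, (3.2) yields

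$$D_{k+1}\le\tau\|f^{k+1}\|+2\|m^{k+1}\|\le(\tau+2)(\|b^k\|+\|b^{k+1}\|).$$

Using (4.5) twice, we obtain $D_{k+2}^2\le D_k^2-cD_{k+2}^2$ for some $c>0$. As in Lemma 3.3, $(w^k,m^k)$ converges R-linearly to a point $(p,0)$ with $p\in Z$.

Next we estimate the defect. The vector $z^k=(w^k-p,m^k)$ satisfies

$$z^{k+1}=z^k-(f^k,(1-\beta)m^k+\beta f^k).$$

For large $k$ this is an iteration of Section 2, with unit steps, in the polyhedral cone

$$\Gamma=\big\{\big((w,m),(g,(1-\beta)m+\beta g)\big):(w+m,g)\in\Gamma(p)\big\}.$$

For a real mode $\lambda\in(0,1-\sqrt\beta)$ we would have $w=g/\lambda$ and $m=-\beta g/(1-\beta-\lambda)$. Lemma 3.2(i) would then give

$$0\ge\langle w+m,g\rangle-\|g\|^2=\frac{(1-\lambda)^2-\beta}{\lambda(1-\beta-\lambda)}\|g\|^2,$$

so that $g=w=m=0$. Thus there is no such mode. Corollary 2.3 and Lemmas 3.2(ii) and 3.5 show that

$$f^k=E(v^k-p)+\delta^k,\qquad\mathcal R(\delta^k)\le\sqrt\beta.\tag{4.6}$$

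By (4.6), the recursion (4.4) is a linear system with a forcing term of R-factor at most $\sqrt\beta$. Diagonalize $U$ over the complex numbers. An eigenvalue $e^{i\varphi}$, $|\varphi|\le\pi$, gives the block

$$\begin{pmatrix}1-\nu&-\nu\\-\beta\nu&\beta(1-\nu)\end{pmatrix},\qquad\nu=\frac{1-e^{i\varphi}}2.$$

Its eigenvalues are $e^{i\varphi/2}\omega$, where

$$\omega^2-(1+\beta)\cos(\varphi/2)\,\omega+\beta=0.$$

The larger modulus of these roots is at least $\sqrt\beta$ and is nondecreasing in $\cos(\varphi/2)\in[0,1]$. If $\nu\ne0$, then $\cos(\varphi/2)\le\sqrt{1-s^2}$. The corresponding components of $z^k$ therefore have R-factor at most $\rho(\beta,s)$.

If $\nu=0$, the block is $\operatorname{diag}(1,\beta)$. The first component tends to zero, so up to sign it is a tail sum of the forcing terms. Both components thus have R-factor at most $\sqrt\beta$. This proves the upper bound.

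To attain it, start at $p+h$ as in the proof of Theorem 3.6. By (4.5) the iterates stay in the region where $N=N_*$. Then $\|v^k-p\|=|t_k|\,\|h\|$, where $t_k$ solves the recurrence with characteristic equation (4.3), $t_0=1$ and $t_1=\sqrt{1-s^2}$. If the roots have equal moduli, $\mathcal R(t_k)=\rho(\beta,s)$. Otherwise they are real and nonnegative, and $t_1$ exceeds their mean. So $t_1$ is not the smaller root, and again $\mathcal R(t_k)=\rho(\beta,s)$.

Finally, the discriminant of (4.3) is nonpositive exactly when $\beta\ge(1-s)/(1+s)$. □

Thus a lower estimate $s_0\in(0,s]$ suffices to obtain the factor $\sqrt{(1-s_0)/(1+s_0)}$, and a wrong estimate does not destroy linear convergence.

We show that this factor cannot be improved, by the classical conformal mapping argument for matrix iterations (see [16]). We use Leja's polynomial lemma [18]: if polynomials $p_k$ of degree at most $k$ are pointwise bounded on a compact arc, then for each $\varepsilon>0$ their maximum moduli on the arc are $O((1+\varepsilon)^k)$.

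**Theorem 4.2.** *Let $0<s_0<1$ and $0<r<\rho_0=\sqrt{(1-s_0)/(1+s_0)}$. Consider any method*

$$x^k=x^0-\sum_{j<k}c_{kj}(I+M)^{-1}e(x^j)$$

*whose real coefficients $c_{kj}$ are fixed in advance. There are a skew-symmetric (AVI) in $R^2$, with $X^*=\{0\}$ and $s\ge s_0$, and a starting point for which $\mathcal R(x^k)\ge r$.*

*Proof.* Let $\Lambda$ be the arc $\{u:|u|=1,\ |1-u|\ge2s_0\}$. For $u\in\Lambda\setminus\{-1\}$ take $X=R^2$, $q=0$ and a skew-symmetric $M$ for which $U=(I-M)(I+M)^{-1}$ has the eigenvalues $u,\bar u$. For $u=-1$ take $X=\{0\}$, $M=0$ and $q=0$. In each case $X^*=\{0\}$, $s=|1-u|/2\ge s_0$ and

$$\|x^k\|=|p_k(u)|\,\|x^0\|.$$

Here $p_k$ is a real polynomial of degree at most $k$, independent of $u$, with $p_k(1)=1$.

Put $\kappa=\sqrt{1-s_0^2}$ and $u(\zeta)=(\kappa-\zeta)/(\zeta(1-\kappa\zeta))$. Then $u(\rho_0)=1$. For $|\zeta|=1$ we have $u(\zeta)=-\bar w/w$ with $w=1-\kappa\zeta$. Hence $|1-u(\zeta)|/2=\operatorname{Re}w/|w|\ge s_0$, that is, $u(\zeta)\in\Lambda$.

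The function $\zeta^kp_k(u(\zeta))$ is holomorphic on the closed unit disc. The maximum principle gives $\max_\Lambda|p_k|\ge\rho_0^k$. If $\mathcal R(p_k(u))<r$ held for every $u\in\Lambda$, Leja's lemma applied to $p_k/r^k$ would contradict this bound. □

This class of methods contains (4.1), as well as averaging, momentum and Halpern schemes built on the implicit method, with or without restarts at prescribed times.

## 5. Further Discussion

The extragradient method

$$\bar x^k=P_X[x^k-\eta(Mx^k+q)],\qquad x^{k+1}=P_X[x^k-\eta(M\bar x^k+q)]\tag{5.1}$$

converges R-linearly to a solution when $\eta>0$ and $\eta\|M\|<1$ [19, 1]. To find its factor we use the local form of a polyhedral projection [17, Section 4.1]. If $P_X[x^*-g]=x^*$, and $K$ is the intersection of $g^\perp$ with the tangent cone of $X$ at $x^*$, then

$$P_X[x^*-g+h]=x^*+P_K[h]\quad\text{for all small }h.\tag{5.2}$$

**Theorem 5.1.** *Assume $(H_1)$, $(H_2)$, $\eta>0$ and $\eta\|M\|\le1/2$. If $\Pi M\Pi=0$, then (5.1) terminates finitely. Otherwise, with $\sigma=\sigma_+(\Pi M\Pi)$, every sequence (5.1) satisfies*

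$$\|x^{k+1}-x^\infty\|^2\le(1-\eta^2\sigma^2+\eta^4\sigma^4)\|x^k-x^\infty\|^2$$

*for all large $k$. For some $x^0\notin X^*$, equality holds at every step.*

*Proof.* Put $S=\eta M$ and $g=\eta(Mx^\infty+q)$. Let $K$ be the cone in (5.2) at $x^\infty$, and let $K^*=\{a:\langle a,y\rangle\ge0,\ \forall y\in K\}$. For large $k$, the vectors $h=x^k-x^\infty$, $y=\bar x^k-x^\infty$ and $h^+=x^{k+1}-x^\infty$ lie in $K$, and

$$a:=y-h+Sh\in K^*,\qquad\langle a,y\rangle=0,\qquad b:=h^+-h+Sy\in K^*.$$

Thus $(h,h-h^+)$ belongs to the polyhedral cone

$$\Gamma=\{(h,d):h\in K,\ \exists y\in K\text{ with }y-h+Sh\in K^*,\ Sy-d\in K^*\}.$$

The defining conditions imply $\langle h,y\rangle\ge\|h\|^2$ and $\langle d,y\rangle\le0$. So $\Gamma$ has no positive real mode. By Corollary 2.3, every linear functional that is nonnegative on $\Gamma$ vanishes along the tail of the sequence. In particular, $h,h^+\in K\cap(-K)$.

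Choose $x^*\in\operatorname{ri}X^*$, put $p=x^*-x^\infty$, and let $V$ be the range of $\Pi$. Applying (1.1) at both solutions gives $\langle g,p\rangle=0$. Hence $x^*\in\operatorname{ri}F^*$ minimizes $\langle g,\cdot\rangle$ on $X$, and so $F^*-x^\infty\subseteq K$. In particular, $K$ contains a neighborhood of $p$ in $V$.

By strict complementarity of $x^*$, the minimizers of $\langle g+Sp,\cdot\rangle$ on $X$ form exactly $F^*$. Thus $\langle Sp,\cdot\rangle$ is nonnegative on $K$ and vanishes there only at points of $V$. This gives $h,h^+\in V$.

The functional

$$-\langle p,d\rangle=\langle Sp,y\rangle+\langle p,Sy-d\rangle$$

is a sum of two nonnegative terms on $\Gamma$. Both vanish along the tail, so $y\in V$ and $\Pi b=0$. With $S_0=\Pi S\Pi$, we conclude that

$$h^+=h-S_0y.$$

Summing over the tail shows that $h$ lies in the range of $S_0$. This settles the case $S_0=0$.

Now put $u=h-y$ and $a_0=\Pi a=S_0h-u$. The vector $a_0$ is orthogonal to $h,y,h^+$, and hence to $u$ and $S_0y$. It follows that $\langle h,u\rangle=0$ and

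$$\|S_0h\|^2=\|u\|^2+\|a_0\|^2,\qquad\langle h,S_0y\rangle=\|u\|^2.$$

From $S_0y-a_0=u-S_0u$ we also get $\|S_0y\|^2+\|a_0\|^2=\|u\|^2+\|S_0u\|^2$. Therefore

$$\|h^+\|^2=\|h\|^2-\|S_0h\|^2+\|S_0u\|^2.\tag{5.3}$$

Let $T=-S_0^2$, $t=\eta^2\sigma^2$ and $r=(T-tI)h$. On the range of $S_0$ the eigenvalues of $T$ lie in $[t,1/4]$. Since $S_0y=S_0h+Th+S_0a_0$ is orthogonal to $a_0$, we have $\|a_0\|^2=-\langle a_0,r\rangle$, and so $\|a_0\|\le\|r\|$. As $S_0u=-Th-S_0a_0$,

$$\|S_0u\|^2=\|Th\|^2+2\langle r,S_0a_0\rangle-2t\|a_0\|^2+\|S_0a_0\|^2\le\|Th\|^2+\tfrac54\|r\|^2.$$

On the other hand,

$$\|S_0h\|^2-\|Th\|^2-(t-t^2)\|h\|^2=\langle h,(T-tI)((1-t)I-T)h\rangle\ge2\|r\|^2.$$

Substitution into (5.3) gives $\|h^+\|^2\le(1-t+t^2)\|h\|^2$.

At $x^*$ the cone in (5.2) is $V$. If $x^0=x^*+h$ with $h\neq0$ small and $Th=th$, each step multiplies the error by $I-S_0+S_0^2$, and equality holds. □

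We next specialize Sections 3 and 4 to a linear program with an optimal solution,

$$\min\{c^Tx:Ax=b,\ x\ge0\}.\tag{5.4}$$

Let $B$ be the set of indices of the variables that are positive in some optimal solution, and let $A_B$ be the corresponding column submatrix.

For $0<\eta\|A\|<1$, the PDHG step is $J(x,y)=(\tilde x,\tilde y)$, where

$$\tilde x=[x-\eta(c-A^Ty)]_+,\qquad\tilde y=y-\eta(A(2\tilde x-x)-b).$$

For $\eta>0$, the Douglas–Rachford step, which is equivalent to ADMM, is

$$J(v)=\tfrac12\big(v+|2P_L[v-\eta c]-v|\big),\qquad L=\{x:Ax=b\},$$

with the absolute value taken componentwise. Let $\Pi_A$ and $\Pi_B$ be the orthogonal projectors onto $\ker A$ and onto the coordinates in $B$.

**Corollary 5.2.** *For PDHG, assume $A_B\neq0$ and put $s=\eta\,\sigma_+(A_B)$. For Douglas–Rachford splitting, assume $\Pi_B\neq\Pi_A$ and put $s=\sigma_+(\Pi_B-\Pi_A)$. In both cases:*

*(i) For $0<\gamma<2$, the iteration $v^{k+1}=(1-\gamma)v^k+\gamma J(v^k)$ has worst-case R-factor $[1-\gamma(2-\gamma)s^2]^{1/2}$.*

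*(ii) For $1<\gamma<2$ and almost every $v^0$, its limit yields a strictly complementary optimal pair.*

*(iii) The method (4.2), with $N=2J-I$ and $\beta=(1-s)/(1+s)$, has worst-case R-factor $\sqrt{(1-s)/(1+s)}$.*

*Proof.* It suffices to show that $N=2J-I$ is a folding with the stated $s$, and that its regular fixed points are strictly complementary.

For PDHG we use the inner product of He and Yuan [20], given by the positive definite matrix

$$H=\begin{pmatrix}\eta^{-1}I&A^T\\A&\eta^{-1}I\end{pmatrix}.$$

With $v=(x,y)$ and $z=x-\eta(c-A^Ty)$,

$$H(v-J(v))=\big(c-A^T\tilde y+\eta^{-1}\min\{z,0\},\ A\tilde x-b\big).$$

Take as pieces the sets where $z$ lies in a given orthant. Within a piece, differences satisfy $\langle\Delta J,H(\Delta v-\Delta J)\rangle=0$. Hence $N$ is a folding in this inner product. Its fixed points are the primal-dual optimal pairs. Such a pair is regular exactly when $z$ has no zero component, which is strict complementarity.

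At a regular pair, $z$ is positive exactly on $B$, by Lemma 3.5. A singular value decomposition of $A_B$ then shows that the linear part of $J$ has, apart from $0$ and $1$, the eigenvalues of the blocks

$$\begin{pmatrix}1&\eta\sigma_j\\-\eta\sigma_j&1-2\eta^2\sigma_j^2\end{pmatrix},$$

where $\sigma_j$ runs over the positive singular values. These eigenvalues have modulus $(1-\eta^2\sigma_j^2)^{1/2}$. The identity $|\nu|^2+|1-\nu|^2=1$ gives $s=\eta\sigma_+(A_B)$.

For Douglas–Rachford splitting, $N$ is an affine isometry followed by the absolute value, so it is a folding. Its fixed points are $v=x+\eta r$, where $x$ is optimal and $r=c-A^Ty$ is an optimal dual slack. At such a point the argument of the absolute value is $x-\eta r$, so regularity again means strict complementarity. Hence $U=(2\Pi_B-I)(2\Pi_A-I)$. Since $(2\Pi_B-I)E=\Pi_B-\Pi_A$, the formula for $s$ follows. □

For PDHG, part (iii) gives a method that uses only products with $A$ and $A^T$. With $\eta$ of order $1/\|A\|$, it asymptotically gains a digit every $O(\|A\|/\sigma_+(A_B))$ steps, however degenerate its limit is.

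Regular points accumulate at every fixed point. So when $E\neq0$, any constant $\tau$ for which (3.2) holds near some fixed point is at least $1/s$. The first example shows that the gap can be arbitrarily large.

**Example 5.3.** Let $X=R\times R_+\times R$, $q=0$, $0<\varepsilon<1$ and

$$M=\begin{pmatrix}0&0&-\varepsilon\\0&0&-1\\\varepsilon&1&0\end{pmatrix}.$$

Then $X^*=\{(-t,\varepsilon t,0):t\ge0\}$, $\Pi=I$ and $s^2=(1+\varepsilon^2)/(2+\varepsilon^2)>1/2$. At $x=(t,0,0)$ with $t>0$, we have $\operatorname{dist}(x,X^*)=t$ and $\|e(x)\|=\varepsilon t$. Every error bound constant near the solution $0$ is therefore at least $1/\varepsilon$. The usual argument yields only a factor $1-O(\varepsilon^2)$, whereas the factors in Theorems 3.7 and 4.1 stay away from $1$ as $\varepsilon\to0$.

The second example shows that $(H_2)$ cannot be weakened to positive semidefiniteness.

**Example 5.4.** Let $X=R\times R_+$, $q=0$ and $M=aa^T$, where $a=(\varepsilon,1)^T$, $\varepsilon=\sqrt{\kappa(1-\kappa)}$ and $0<\kappa<1/2$. Near the points of $\operatorname{ri}X^*$, the implicit method with $\gamma=1$ has factor $1/(2+\varepsilon^2)$. For $x^0=(\varepsilon/\kappa,\kappa)^T$, however,

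$$e(x^0)=(\varepsilon,\kappa)^T=\frac{\kappa}{1+\kappa}(I+M)x^0.$$

Hence $x^k=(1+\kappa)^{-k}x^0$, and this factor tends to $1$ as $\kappa\to0$. For convex quadratic programs, then, a degenerate limit can make the asymptotic rate arbitrarily worse than the rate at strictly complementary solutions. By Theorem 3.7, this cannot happen in the skew-symmetric case.
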